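# A NORMED SPACE IS REFLEXIVE IF AND ONLY IF EVERY ELEMENT OF ITS RÅDSTRÖM SPACE HAS A MINIMAL PAIR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The elements of the Rådström space are equivalence classes of pairs of nonempty bounded closed convex sets. Grzybowski and Urbański proved in 1997 that, in a reflexive space, every class contains a pair which is minimal with respect to inclusion. We prove the converse: every nonreflexive normed space has a class without any minimal pair. More generally, among the metrizable or quasi-complete Hausdorff locally convex spaces, the existence of a minimal pair in every class characterizes semi-reflexivity. We also consider epigraphical sets in a Banach space ordered by a closed normal cone. There, reflexivity holds exactly when every pair whose second set contains the origin can be reduced to a 0-minimal pair.

**Keywords.** Epigraphical sets; Minimal pairs of convex sets; Rådström embedding; Reflexivity.

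## 1. INTRODUCTION

The aim of this paper is to determine the spaces in which every formal difference of convex sets can be written in lowest terms. Rådström [12] embedded convex sets into a vector space whose elements are classes $\langle A,B\rangle$ of pairs of sets. Durea and Stamate [3] carried the construction over to sets that are bounded and convex with respect to a cone $K$, and applied the resulting space $\mathscr G_K(X)$ to set optimization. In their work, derivatives of set-valued maps take values in this space, and optimality conditions are stated through pairs of sets. Pairs play a similar role in the quasidifferential calculus of Demyanov and Rubinov [2]. A class has many representatives, so one looks for a representative whose two sets cannot be made smaller.

Pallaschke, Scholtes and Urbański [10] proved that such minimal pairs exist for compact convex sets. Grzybowski and Urbański [7] obtained the same conclusion for bounded closed convex sets in reflexive locally convex spaces. They also exhibited a nonreflexive Banach space with a class having no minimal element. Accounts of the theory are given in [5, 11]. The counterexamples known to us lie in spaces containing $c_0$. As far as we know, it has remained undecided whether reflexivity is necessary, and in particular what happens in $\ell_1$ or in the James space.

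We show that a counterexample exists in every nonreflexive normed space. The construction works in any Hausdorff locally convex space which is metrizable or quasi-complete and is not semi-reflexive. We build a class whose representatives $(C,D)$ are described by one requirement: $D$ must have certain prescribed edges at certain prescribed normal directions. This requirement is preserved when $D$ is cut by half-spaces from a large family. The second set of a minimal pair would therefore have to be planar. However, the prescribed edges have infinite total length, so no bounded planar convex set can carry them all.

The paper has a preliminary section, two main sections and some final comments. Section 2 fixes the notation and obtains a suitable sequence from the failure of semi-reflexivity. Section 3 contains the construction and the main result, Theorem 3.1. Section 4 concerns $\mathscr G_K(X)$ for a closed normal cone in a Banach space. In that setting minimality is understood relative to a base point, and we characterize reflexivity by the possibility of reducing every given pair. Section 5 indicates what remains open.

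## 2. PRELIMINARIES

Let $X$ be a real Hausdorff locally convex space with topological dual $X^*$. It is *semi-reflexive* if its bounded sets are relatively weakly compact, and *quasi-complete* if its bounded closed sets are complete. For normed spaces, semi-reflexivity is the same as reflexivity.

We denote by $\mathscr C(X)$ the family of nonempty bounded closed convex subsets of $X$, and we put $A\oplus B=\operatorname{cl}(A+B)$. Two pairs $(A,B)$ and $(C,D)$ are *equivalent* if $A\oplus D=B\oplus C$. The classes $\langle A,B\rangle$ form the Rådström space $\mathscr G(X)$. We say that $(A,B)$ *contains* $(C,D)$ if $C\subset A$ and $D\subset B$. A pair is *minimal* if it contains no equivalent pair other than itself.

The support function of $A\in\mathscr C(X)$ is $\sigma_A(q)=\sup_{x\in A}q(x)$, for $q\in X^*$. The map $A\mapsto\sigma_A$ is a bijection of $\mathscr C(X)$ onto the finite, sublinear, $w^*$-lower semicontinuous functions on $X^*$ (see [9]). We call these functions *support functions*. One has $C\subset A$ if and only if $\sigma_C\le\sigma_A$, and

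$$\langle A,B\rangle=\langle C,D\rangle\iff\sigma_A-\sigma_B=\sigma_C-\sigma_D. \tag{2.1}$$

If $w\in X^*$, $\gamma<\sigma_D(w)$ and $D_1=\{x\in D\mid w(x)\ge\gamma\}$, then Lagrange duality under the Slater condition gives

$$\sigma_{D_1}(q)=\inf_{\lambda\ge0}\big(\sigma_D(q+\lambda w)-\lambda\gamma\big),\qquad q\in X^*. \tag{2.2}$$

**Remark 2.1.** Let $\phi:\mathbb R\to\mathbb R$ be continuous. Suppose that every $t$ has a neighborhood on which $\phi$ has a convex minorant equal to $\phi$ at $t$. Then $\phi$ is convex. Otherwise, after subtracting an affine function, $\phi$ vanishes at the ends of some interval and has a positive maximum on it. At the leftmost maximum point $t$, the minorant gives $2\phi(t)\le\phi(t-\tau)+\phi(t+\tau)$ for small $\tau>0$, which is impossible.

We use Grothendieck's double limit criterion ([4]; see also [13, IV.11.2]) in the following form.

**Lemma 2.1.** *If $Y$ is quasi-complete and not semi-reflexive, then there are a bounded sequence $(z_j)$ in $Y$ and an equicontinuous sequence $(f_k)$ in $Y^*$ such that the iterated limits $\lim_k\lim_jf_k(z_j)$ and $\lim_j\lim_kf_k(z_j)$ exist and are different.*

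In this situation $(f_k)_{k\ge1}$ has a $w^*$-cluster point $f_0\in Y^*$, and $f_0(z_j)=\lim_kf_k(z_j)$ for each $j$. Hence

$$\alpha_k:=\lim_jf_k(z_j)\ \text{ exists for all }k\ge0,\qquad\text{and}\qquad\alpha_0\ne\lim_k\alpha_k. \tag{2.3}$$

**Lemma 2.2.** *Suppose that $Y$ is metrizable or quasi-complete, and is not semi-reflexive. Then there are a bounded sequence $(x_j)_{j\ge1}$ in $Y$, with closed linear span $Y_0$, and functionals $g,g_0,g_1,\ldots\in Y^*$ such that:*

*(i) $g(x_j)=1$ and $|g_k(x_j)|\le2^{-j}$ for all $j$ and $k$;*

*(ii) if $y\in Y_0$ and $g_k(y)=0$ for all $k$, then $g(y)=0$.*

*Proof.* We first find a bounded sequence $(z_j)$ and functionals $(f_k)_{k\ge0}$ such that the limits $\alpha_k=\lim_jf_k(z_j)$ exist, but the system

$$f_k(y)=\alpha_k,\qquad k\ge0, \tag{2.4}$$

has no solution in the closed linear span of $(z_j)$ in $Y$.

If $Y$ is quasi-complete, take the objects from (2.3). For a solution $y$, the number $\alpha_0=f_0(y)$ would be a cluster point of the convergent sequence $(f_k(y))_{k\ge1}=(\alpha_k)_{k\ge1}$, contrary to (2.3).

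Otherwise, $Y$ is metrizable and incomplete. Choose a sequence $(z_j)$ in $Y$ converging to a point $z\notin Y$ of the completion. Its closed linear span in the completion is separable and metrizable, so countably many continuous linear functionals $f_k$ separate its points. The only solution of (2.4) in that span is $z$, which is not in $Y$.

Since $0$ does not solve (2.4), some $\alpha_l$ is nonzero. Put $g=f_l/\alpha_l$ and $g_k=f_k-\alpha_kg$. Then $g(z_j)\to1$ and $g_k(z_j)\to0$ as $j\to\infty$. After discarding finitely many terms, let $x_j=z_j/g(z_j)$. Pass to a subsequence for which $|g_k(x_j)|\le2^{-j}$ whenever $j\ge k$. Multiplying each $g_k$ by a small positive number, we obtain (i). If $y$ violated (ii), then $y/g(y)$ would solve (2.4). □

## 3. A CLASS WITHOUT MINIMAL PAIRS

Until Theorem 3.1, we assume that $X$ is metrizable or quasi-complete, and is not semi-reflexive. In particular, $X$ is infinite dimensional. We write it as a topological direct sum

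$$X=\mathbb Ra\oplus\mathbb Rb\oplus\mathbb Rc\oplus Y$$

with $a,b,c\ne0$, and we denote by $a^*,b^*,c^*$ the corresponding coordinate functionals. The space $Y$ satisfies the assumptions of Lemma 2.2. We fix $x_j$, $Y_0$, $g$ and $g_k$ as in that lemma. Functionals on $Y$ are always extended by zero on $a,b,c$.

For $n\ge1$, put

$$s_n=2^{-n},\qquad\theta_n=s_n^2/8,\qquad e_n=b-\theta_na.$$

For $q\in X^*$, define

$$d_n(q)=\sup_{j\ge1}\big(|q(x_j-s_na)|+2^{-j}q(c)\big),\qquad\rho_n(q)=s_n\Big(d_n(q)-\frac{s_n}{6}\,q(a)\Big).$$

Since $d_n(q)\ge\limsup_j|q(x_j)-s_nq(a)|$, we have

$$d_n(q)\ge0,\qquad d_n(q)+d_m(q)\ge|s_n-s_m|\,|q(a)|. \tag{3.1}$$

Consider the seminorm $\pi(q)=\sup_j|q(x_j)|+|q(a)|+|q(b)|+|q(c)|$ on $X^*$. Then $|\rho_n|\le2s_n\pi$, so the functions

$$\rho=\sum_{m\ge1}\rho_m,\qquad\psi_n=\sum_{m\ne n}\rho_m=\rho-\rho_n$$

are well defined and bounded in absolute value by $2\pi$. Each of them is a series of nonnegative support functions plus a multiple of $q\mapsto q(a)$. Hence each is a support function. None of $\rho_n$, $\rho$, $\psi_n$ changes when a multiple of $b^*$ is added to its argument.

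**Lemma 3.1.** *If $\rho_n(q)<0$, then $q(a)>0$ and $\rho_m(q)\ge2\theta_mq(a)$ for every $m\ne n$.*

*Proof.* The hypothesis says that $0\le d_n(q)<s_nq(a)/6$, so $q(a)>0$. The smaller of $s_n,s_m$ is at most half of the larger. By (3.1),

$$d_m(q)-\frac{s_m}{6}q(a)\ge\Big(|s_n-s_m|-\frac{s_n+s_m}{6}\Big)q(a)\ge\frac{\max\{s_n,s_m\}}{4}\,q(a).$$

Multiplication by $s_m$ gives the conclusion. □

The class we are looking for will correspond to the function

$$u(q)=\max\Big\{\rho(q),\ \sup_{n\ge1}\big(\psi_n(q)-|q(e_n)|\big)\Big\}. \tag{3.2}$$

This function is finite and positively homogeneous. All the terms in (3.2) are $3$-Lipschitz with respect to $\pi$, so $u$ is continuous on every finite dimensional subspace of $X^*$. Put

$$T_n=\{q\in X^*\mid\rho_n(q)+|q(e_n)|<0\},\qquad\Omega_n=\{q\in T_n\mid q(e_n)=0\}.$$

Each $T_n$ meets every finite dimensional subspace in a relatively open set. By Lemma 3.1, the sets $T_n$ are pairwise disjoint. Moreover, $\psi_n(q)-|q(e_n)|$ exceeds $\rho(q)$ exactly when $q\in T_n$. Therefore

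$$u(q)=\begin{cases}\psi_n(q)-|q(e_n)|,&\text{if }q\in T_n,\\ \rho(q),&\text{if }q\notin\bigcup_nT_n.\end{cases} \tag{3.3}$$

**Definition 3.1.** A set $D\in\mathscr C(X)$ is *admissible* if, for every $n$ and every $q\in\Omega_n$, there is a linear functional $\xi:X^*\to\mathbb R$ such that

$$\xi(q)=\sigma_D(q)\qquad\text{and}\qquad\xi(p)+|p(e_n)|\le\sigma_D(p),\quad\forall p\in X^*. \tag{3.4}$$

In a normed space, (3.4) means that the $w^*$-closure of $D$ in $X^{**}$ contains the segment $[\xi-e_n,\xi+e_n]$ in the face determined by $q$. The next result shows that admissibility describes all decompositions of $u$.

**Proposition 3.1.** *Let $D\in\mathscr C(X)$. Then $\sigma_D+u$ is a support function if and only if $D$ is admissible.*

*Proof.* Put $h=\sigma_D$ and $v=h+u$.

Suppose that $D$ is admissible. The function $v$ is finite and positively homogeneous. By (3.2), it is the supremum of $h+\rho$ and of the functions $p\mapsto h(p)+\psi_n(p)-|p(e_n)|$. All of these are $w^*$-lower semicontinuous, because $e_n\in X$. Hence so is $v$.

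To prove convexity, fix an affine line $L\subset X^*$. The restriction of $v$ to $L$ is continuous. We verify the condition of Remark 2.1 at a point $q\in L$.

- If $q\notin\bigcup_nT_n$, then $h+\rho$ is a convex minorant of $v$ which equals $v$ at $q$.
- If $q\in T_n\setminus\Omega_n$, then $p\mapsto|p(e_n)|$ is affine near $q$ on $L$. By (3.3), $v$ itself is convex there.
- If $q\in\Omega_n$, take $\xi$ as in (3.4). Then $\xi(p)+\psi_n(p)\le h(p)-|p(e_n)|+\psi_n(p)\le v(p)$ for all $p$, with equality at $q$.

Thus $v$ is convex, and it is a support function.

Conversely, suppose that $v$ is a support function, and let $q\in\Omega_n$. Since $b^*(e_n)=1$, for small $\tau>0$ we have $q\pm\tau b^*\in T_n$ and $u(q\pm\tau b^*)=u(q)-\tau$. The convexity of $v$ gives

$$h(q+\tau b^*)+h(q-\tau b^*)-2h(q)\ge2\tau.$$

So the directional derivatives of $h$ satisfy

$$h'(q;b^*)+h'(q;-b^*)\ge2,\qquad\forall q\in\Omega_n. \tag{3.5}$$

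Fix $q\in\Omega_n$ and a finite dimensional subspace $F\subset X^*$ containing $q$ and $b^*$. Put $F_0=\{p\in F\mid p(e_n)=0\}$. The set $\Omega_n\cap F_0$ is open in $F_0$, and the convex function $h|_{F_0}$ is differentiable on a dense set. Choose points of differentiability $p_i\in\Omega_n\cap F_0$ with $p_i\to q$.

All the subgradients of $h|_F$ at $p_i$ agree on $F_0$. They therefore form a segment parallel to the functional $p\mapsto p(e_n)$. By (3.5), the values of the two endpoints at $b^*$ differ by at least $2$. Hence, if $\xi_i$ is the midpoint, both $\xi_i+e_n$ and $\xi_i-e_n$ are subgradients of $h|_F$ at $p_i$. As $h$ is sublinear, this means that

$$\xi_i(p_i)=h(p_i),\qquad\xi_i(p)+|p(e_n)|\le h(p),\quad\forall p\in F.$$

The sequence $(\xi_i)$ is bounded in the dual of $F$. Any cluster point $\xi_F$ satisfies (3.4) with $p$ restricted to $F$.

Finally, $-h(-p)\le\xi_F(p)\le h(p)$ whenever $p\in F$. Direct the subspaces $F$ by inclusion, and take an ultrafilter containing all the tails of this directed set. The pointwise limit of $(\xi_F)$ along it is a linear functional on $X^*$ satisfying (3.4). □

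**Proposition 3.2.** *There exists an admissible set.*

*Proof.* The function

$$h(p)=\sup_{m\ge1}\big(\psi_m(p)+\theta_mp(a)+|p(e_m)|\big)$$

is a finite supremum of support functions. Hence $h=\sigma_B$ for some $B\in\mathscr C(X)$.

Let $q\in\Omega_n$ and $t=q(a)>0$. For $m\ne n$, we have $q(e_m)=(\theta_n-\theta_m)t$. By Lemma 3.1, the $m$-th term of the supremum at $q$ satisfies

$$\rho(q)-\rho_m(q)+\theta_mt+|\theta_n-\theta_m|t\le\rho(q)+\theta_nt<\psi_n(q)+\theta_nt.$$

Thus $h(q)=\psi_n(q)+\theta_nq(a)$. By the Hahn–Banach theorem, the sublinear function $p\mapsto\psi_n(p)+\theta_np(a)$ has a linear minorant $\xi$ which equals it at $q$. This $\xi$ satisfies (3.4) for $B$. □

We now describe the cuts that preserve admissibility. Consider the convex cone

$$W=\big\{w\in X^*\mid w(a)=w(b)=0,\ \ |w(x_j)|+2^{-j}w(c)\le0\ \text{ for all }j\big\}.$$

For $w\in W$, one has $w(e_n)=0$ and $\rho_n(q+w)\le\rho_n(q)$ for all $q$. Consequently,

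$$\Omega_n+W\subset\Omega_n,\qquad\forall n\ge1. \tag{3.6}$$

**Proposition 3.3.** *Let $D$ be admissible, $w\in W$ and $\gamma<\sigma_D(w)$. Then $D_1=\{x\in D\mid w(x)\ge\gamma\}$ is admissible.*

*Proof.* Clearly, $D_1\in\mathscr C(X)$. Put $h=\sigma_D$ and $h_1=\sigma_{D_1}$, and fix $q\in\Omega_n$. Let $Z$ be the set of all linear functionals $\xi$ on $X^*$ such that $\xi(p)+|p(e_n)|\le h(p)$ for every $p$. It is nonempty, convex, and compact for pointwise convergence. Hence

$$S=\{(\xi(q),\xi(w))\mid\xi\in Z\}$$

is a nonempty compact convex subset of $\mathbb R^2$.

For $\lambda\ge0$, the functional $q+\lambda w$ belongs to $\Omega_n$, by (3.6). The admissibility of $D$ and formula (2.2) yield

$$\max_{(\alpha,\beta)\in S}(\alpha+\lambda\beta)=h(q+\lambda w)\ge h_1(q)+\lambda\gamma. \tag{3.7}$$

It follows that $S$ meets the quadrant $(h_1(q),\gamma)+\mathbb R^2_+$. Indeed, otherwise the two sets would be strictly separated by a vector with nonnegative coordinates. Since $S$ is bounded, we could take its first coordinate positive, and this would contradict (3.7).

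So there is $\xi\in Z$ with $\xi(q)\ge h_1(q)$ and $\xi(w)\ge\gamma$. For every $p\in X^*$ and $\lambda\ge0$, using $w(e_n)=0$, we get

$$\xi(p)+|p(e_n)|\le\xi(p+\lambda w)+|(p+\lambda w)(e_n)|-\lambda\gamma\le h(p+\lambda w)-\lambda\gamma.$$

By (2.2), $\xi(p)+|p(e_n)|\le h_1(p)$ for all $p$. Taking $p=q$, we also obtain $\xi(q)=h_1(q)$. Thus (3.4) holds for $D_1$. □

**Proposition 3.4.** *If $D$ is admissible, then some $w\in W$ is not constant on $D$.*

*Proof.* Suppose that every element of $W$ is constant on $D$. By Lemma 2.2 (i), $W$ contains $-c^*$ and all the functionals $g_k-c^*$. It also contains every element of $Y^*$ which vanishes on $Y_0$. Hence the $Y$-component of the difference of any two points of $D$ belongs to $Y_0$ and is annihilated by every $g_k$. By Lemma 2.2 (ii), $g$ is constant on $D$, say equal to $\beta$. Therefore

$$\sigma_D(p+sg)=\sigma_D(p)+s\beta,\qquad\forall p\in X^*,\ \forall s\in\mathbb R. \tag{3.8}$$

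Let $q_n=a^*+\theta_nb^*+s_ng$. Since $g(x_j)=1$ for all $j$, we have $d_n(q_n)=0$. Also, $q_n(a)=1$ and $q_n(e_n)=0$. Thus $q_n\in\Omega_n$, and (3.4) gives

$$\sigma_D(q_n+\tau b^*)+\sigma_D(q_n-\tau b^*)-2\sigma_D(q_n)\ge2\tau,\qquad\forall\tau>0.$$

Consider the finite convex function $\phi(\theta)=\sigma_D(a^*+\theta b^*)$ on $\mathbb R$. In view of (3.8), the last inequality shows that

$$\phi'_+(\theta_n)-\phi'_-(\theta_n)\ge2,\qquad\forall n\ge1.$$

The numbers $\theta_n$ are distinct points of $(0,1)$, so the sum of these jumps is at most the finite number $\phi'_-(1)-\phi'_+(0)$. This is a contradiction. □

We can now prove the main result. Its first implication is the existence theorem of [7], whose argument we recall.

**Theorem 3.1.** *Let $X$ be a real Hausdorff locally convex space which is metrizable or quasi-complete. The following assertions are equivalent:*

*(i) $X$ is semi-reflexive;*

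*(ii) every pair of sets from $\mathscr C(X)$ contains an equivalent minimal pair;*

*(iii) every element of $\mathscr G(X)$ is represented by a minimal pair.*

*Proof.* (i)⇒(ii). Let $(C_i,D_i)$ be a chain of pairs equivalent to $(A,B)$ and contained in it. All these sets are weakly compact. Hence $C=\bigcap_iC_i$ and $D=\bigcap_iD_i$ are nonempty, with $\sigma_C=\inf_i\sigma_{C_i}$ and $\sigma_D=\inf_i\sigma_{D_i}$. By (2.1), $(C,D)$ is equivalent to $(A,B)$, and Zorn's lemma applies.

(ii)⇒(iii) is obvious.

(iii)⇒(i). Suppose that $X$ is not semi-reflexive, and let $u$ be given by (3.2). By Propositions 3.1 and 3.2, there are $A,B\in\mathscr C(X)$ with $\sigma_A-\sigma_B=u$. Let $(C,D)$ be any pair in the class $\langle A,B\rangle$. Then $\sigma_D+u=\sigma_C$, so $D$ is admissible by Proposition 3.1.

Proposition 3.4 provides $w\in W$ and $\gamma\in\mathbb R$ with $\inf_Dw<\gamma<\sup_Dw$. The set $D_1=\{x\in D\mid w(x)\ge\gamma\}$ is a proper subset of $D$, and it is admissible by Proposition 3.3. By Proposition 3.1 again, there is $C_1\in\mathscr C(X)$ such that

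$$\sigma_{C_1}=\sigma_{D_1}+u\le\sigma_D+u=\sigma_C.$$

The pair $(C_1,D_1)$ is equivalent to $(C,D)$, is contained in it, and differs from it. Hence no pair in $\langle A,B\rangle$ is minimal. □

**Corollary 3.1.** *A real normed space $X$ is reflexive if and only if every element of $\mathscr G(X)$ is represented by a minimal pair.*

**Example 3.1.** In $\ell_1$ the construction is explicit. Let $a,b,c$ be the first three unit vectors, and let $x_1,x_2,\ldots$ be the remaining ones, with coordinate functionals $x_k^*$. The conclusions of Lemma 2.2 hold for $g(x)=\sum_kx_k^*(x)$, $g_0=0$ and $g_k=2^{-k}x_k^*$. Formula (3.2) then defines an element of $\mathscr G(\ell_1)$ without a minimal pair.

**Remark 3.1.** In $c_0$ there is a much simpler obstruction. The support functions of $c_0\cap[0,1]^{\mathbb N}$ and $c_0\cap[-1,0]^{\mathbb N}$ differ by an element of $\ell_\infty\setminus c_0$. Their class is thus represented by two points of the bidual, but not by two points of the space. This cannot happen in a Banach space $X$ with the Radon–Nikodým property, such as $\ell_1$. There, some functional strongly exposes both of two given sets from $\mathscr C(X)$ (see [1]). At this functional both support functions have Fréchet derivatives in $X$, so their difference, if it is linear, belongs to $X$.

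## 4. MINIMAL PAIRS OF EPIGRAPHICAL SETS

In this section, $X$ is a Banach space and $K\subset X$ is a closed convex pointed cone with positive polar $K^+$. The family $\mathscr C_K(X)$ of [3] consists of the nonempty closed convex sets $A$ such that $A+K=A$ and $A\subset M+K$ for some bounded set $M$. The operation $\oplus$ satisfies the cancellation law on this family [3, Section 3]. Equivalence of pairs is defined as before, and the classes form the space $\mathscr G_K(X)$. For $K=\{0\}$, this is $\mathscr G(X)$.

If $K\ne\{0\}$, no pair is minimal in the previous sense. Indeed, for $z\in K\setminus\{0\}$, the pair $(A+z,B+z)$ is equivalent to $(A,B)$ and is contained in it. The two pairs differ, since $A+z=A$ would give $z+K=K$ by cancellation, contrary to pointedness. We therefore fix a base point, following Grzybowski and Urbański [8].

**Definition 4.1.** A pair $(A,B)$ of sets from $\mathscr C_K(X)$ is *0-minimal* if $0\in B$ and it contains no other equivalent pair $(C,D)$ with $0\in D$.

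Recall that $K$ is *normal* if there is $\nu>0$ such that $\|x\|\le\nu\|x+y\|$ for all $x,y\in K$. In this case, by Krein's theorem, every bounded subset of $X^*$ is contained in the difference of two bounded subsets of $K^+$ (see [13, V.3]).

The sufficiency of reflexivity in the next theorem follows from the usual compactness argument; see [6, 7, 8] for existence results of this kind. The new part is its necessity, for each normal cone.

**Theorem 4.1.** *Let $K$ be a closed convex normal cone in a Banach space $X$. Then $X$ is reflexive if and only if every pair $(A,B)$ of sets from $\mathscr C_K(X)$ with $0\in B$ contains an equivalent 0-minimal pair.*

*Proof.* Suppose that $X$ is reflexive. Let $(C_i,D_i)$ be a chain of pairs equivalent to $(A,B)$, with $C_i\subset A$ and $0\in D_i\subset B$. Put $C=\bigcap_iC_i$ and $D=\bigcap_iD_i$, so that $0\in D$.

Let $x\in A+D$. Then $x\in B\oplus C_i$ for all $i$. For each $i$ and each $\varepsilon\in(0,1)$, choose $y\in B$ and $z\in C_i$ with $\|y+z-x\|<\varepsilon$. Both $A$ and $B$ lie in $M+K$ for some bounded set $M$, so normality shows that all the chosen points $y,z$ form a bounded set. A weak cluster point of the resulting net gives $x\in B+C$.

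Thus $C\ne\emptyset$ and $A+D\subset B+C$. The reverse inclusion is proved in the same way. Hence $C,D\in\mathscr C_K(X)$, the pair $(C,D)$ is equivalent to $(A,B)$, and Zorn's lemma applies.

Suppose now that $X$ is not reflexive, and take $(z_j)$ and $(f_k)$ from Lemma 2.1. Write $(f_k)$ as the difference of two bounded sequences in $K^+$. After passing to subsequences in both indices, the iterated limits exist for each of these two sequences, and they differ for at least one of them. We may therefore assume that (2.3) holds with $f_k\in K^+$ for all $k\ge0$, where $f_0$ is a $w^*$-cluster point of $(f_k)_{k\ge1}$. Discarding finitely many $f_k$, and changing the sign of $(z_j)$ if necessary, we may also assume that

$$f_1\ne0,\qquad\alpha_0<\lim_k\alpha_k. \tag{4.1}$$

Pass to a subsequence of $(z_j)_{j\ge1}$ for which $|f_k(z_j)-\alpha_k|\le2^{-j}$ whenever $j\ge k$. Then there are constants $M_k\ge1$, with $M_1=1$, such that $|f_k(z_j)-\alpha_k|\le M_k2^{-j}$ for all $j$. Choose $e\in X$ with $f_1(e)=2$. For $k\ge0$, put

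$$N_k=M_k+|f_k(e)|,\qquad w_k=f_k+N_kf_1\in K^+,\qquad\beta_k=\alpha_k+N_k\alpha_1.$$

For all $j$ and $k$, we have

$$|w_k(z_j)-\beta_k|\le(M_k+N_k)2^{-j}\le2^{-j}w_k(e). \tag{4.2}$$

Define

$$A=\operatorname{cl}\big(\operatorname{conv}\{z_j+2^{-j}e\mid j\ge1\}+K\big),\qquad G=\operatorname{cl}\big(\operatorname{conv}\{-z_j+2^{-j}e\mid j\ge1\}+K\big),$$

and $B=A\oplus G$. These sets belong to $\mathscr C_K(X)$, and $0\in B$. By (4.2), $w_k\ge\beta_k$ on $A$ and $w_k\ge-\beta_k$ on $G$. By cancellation, the pairs equivalent to $(A,B)$ are exactly the pairs $(C,C\oplus G)$ with $C\in\mathscr C_K(X)$.

Assume that such a pair is 0-minimal and that $C\subset A$. There are $y_i\in C$ and $y_i'\in G$ with $y_i+y_i'\to0$. The two lower bounds on $w_k$ imply that $w_k(y_i)\to\beta_k$ for each $k$. Taking $k=1$ gives $f_1(y_i)\to\alpha_1$, and consequently

$$\lim_if_k(y_i)=\alpha_k,\qquad\forall k\ge0. \tag{4.3}$$

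Let $k\ge1$ and $\gamma<\alpha_k$. The set $C_1=\{x\in C\mid f_k(x)\ge\gamma\}$ contains $y_i$ for all large $i$, and it belongs to $\mathscr C_K(X)$ because $f_k\in K^+$. Thus $0\in C_1\oplus G$, and 0-minimality gives $C_1=C$.

Hence $f_k\ge\alpha_k$ on $C$ for every $k\ge1$. Passing to the cluster point $f_0$, we obtain $f_0\ge\lim_k\alpha_k$ on $C$. By (4.1), this contradicts (4.3) for $k=0$. □

## 5. CONCLUDING REMARKS

Theorem 3.1 settles the existence problem for minimal pairs of bounded closed convex sets in all metrizable or quasi-complete Hausdorff locally convex spaces, and in particular in all normed spaces. Metrizability and quasi-completeness were used only in Lemma 2.2. We do not know whether the theorem holds without either assumption.

The negative part of Theorem 4.1 is weaker than that of Theorem 3.1. It gives a pair containing no equivalent 0-minimal pair, but it does not exclude 0-minimal pairs elsewhere in the same class. The cuts of Proposition 3.3 may remove the base point, so they do not decide this matter. We leave open whether, for every closed normal cone $K$ in a nonreflexive Banach space, some element of $\mathscr G_K(X)$ has no 0-minimal pair at all. Cones that are not normal have not been treated here.
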